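# The Cost of Updates without Shared Randomness: Conditional Lower Bounds in the Adversarial Sketch Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mironov, Naor and Segev asked whether every problem that has a public-coin sketch of poly-logarithmic size and update time remains efficient in their adversarial sketch model, where the parties share no hidden randomness. We show that the answer is no, unless the parity of the number of satisfying assignments of a Boolean formula with $m$ variables and size $\sigma$ can be computed in randomized time $2^{(1-\delta)m}\,\mathrm{poly}(\sigma,m)$ for some $\delta>0$.

Our counterexample asks for an entry of approximately median rank in a sum of succinctly described vectors of length $n$. With public coins, a constant number of counters suffices. Without them, under the above hypothesis, every protocol whose final interaction takes near-linear time in $n$ needs update time $n^{1/4-o(1)}$, however large its sketches are. We also show that one party's update time multiplied by the other party's sketch size is at least $n^{1-o(1)}$ when the remaining costs are near-linear. This matches the birthday protocol. Under an Arthur–Merlin version of the hypothesis, the same tradeoff holds for a total Boolean function.

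Our main technical contribution is a procedure that recovers a hidden polynomial from about $n^{3/4}$ private-coin sketches of it, using only the answers of the protocol.

## 1 Introduction

Many sketching algorithms compare two data sets by applying the same random measurement to both. The parties must agree on the measurement in advance, and the data must be independent of it. Mironov, Naor and Segev [18] introduced a model in which neither can be assumed.

**The adversarial sketch model.** Alice and Bob receive sets of at most $K$ elements from a universe of size $N$, each as a stream of insertions and deletions. They maintain sketches in isolation, using private coins, and then interact to produce an answer. The adversary who chooses the streams knows all the information that the parties have in common.

For equality and for the size of the symmetric difference, [18] gave protocols with sketches of size about $\sqrt K$ whose other costs are poly-logarithmic. The general question posed there is the following.

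> *If a problem has a public-coin sketch of poly-logarithmic size and update time, must it have an adversarial protocol with sublinear sketches and poly-logarithmic update time, communication and computation?*

**The birthday protocol.** For linear sketches there is a standard way to obtain sublinear size. Arrange a pool of $n$ measurements in a square. Alice maintains a random row, Bob maintains a random column, and they use the measurement in the intersection. Each update now costs $\sqrt n$ evaluations. The protocols of [18] avoid this cost through an encoding in which each element affects few measurements. The question is whether some such shortcut always exists.

**The difficulty of a lower bound.** The usual approach would be to reduce a hard problem to the one being sketched. But the sketched problem is easy, since a single machine can run the public-coin algorithm in near-linear time. A reduction has to extract computational power from the fact that the two sketches are made *independently*.

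### 1.1 Our Contributions

We answer the question negatively under hypotheses about general Boolean formulas. For a formula with $m$ variables and $\sigma$ leaves, over the gates $\wedge,\vee,\oplus,\neg$, let $\oplus$SAT be the problem of computing the parity of the number of satisfying assignments.

**Hypothesis 1.** *For no $\delta>0$ does $\oplus$SAT have a randomized algorithm with running time $2^{(1-\delta)m}\,\mathrm{poly}(\sigma,m)$.*

**Hypothesis 2.** *For no $\delta>0$ does $\oplus$SAT have a two-message Arthur–Merlin protocol, with Arthur speaking first, of this running time.*

Hypothesis 2 is the stronger one. By isolation [24], Hypothesis 1 follows from the corresponding statement for satisfiability. In particular it follows from the hypothesis of Cygan et al. [14] on CNF formulas of unbounded width, read for randomized algorithms. We do not assume ETH or SETH, which have been refuted (see Section 1.2).

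We study two problems, with parameters $n=2^L$ and $s\ge L$. Let $\mathbb F=\mathrm{GF}(n)$, identified with $\{0,\dots,n-1\}$ through a fixed binary representation.

- **Median.** An element is a Boolean circuit with $L$ inputs and at most $s$ gates. It describes a vector of $n$ non-negative integers. Let $v$ be the sum of the vectors in both sets. The parties must output an entry of $v$ whose position in sorted order lies in $(n/4,3n/4]$.
- **Identity.** An element is a univariate arithmetic circuit over $\mathbb F$ with at most $s$ gates and formal degree at most $n/4$. The parties must decide whether their two sets sum to the same polynomial.

We write $\tilde O$ to hide factors polynomial in $s$, equivalently in $\log N$. Both problems have public-coin sketches of size and update time $\tilde O(1)$. For an adversarial protocol, let $S_A,S_B$ be the sketch sizes, $T_A,T_B$ the amortized update times, and $I$ the running time of the interaction phase.

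**Sketches of arbitrary size.** Our main theorem places no restriction on storage.

**Theorem 1.1.** *Suppose that for some $\epsilon>0$, Median with $K=n^3$ has a protocol in the adversarial sketch model with $T_A,T_B=\tilde O(n^{1/4-\epsilon})$ and $I=\tilde O(n)$. Then Hypothesis 1 is false.*

Under Hypothesis 1, then, even linear-size sketches do not allow all the other costs to be poly-logarithmic. The theorem extends to protocols that are secure only against polynomial-time adversaries. For protocols that use the elements only by evaluating them, the lower bound is unconditional. Both extensions appear in Section 4.4.

**A tight tradeoff.** In the private-coin simultaneous model, the two message lengths for equality of $n$-bit strings have product $\Omega(n)$ [3]. We prove a conditional analogue in which one of the lengths is replaced by time.

**Theorem 1.2.** *Suppose that for some $\epsilon>0$, Median with $K=n^3$ has a protocol with $S_B\cdot T_A=\tilde O(n^{1-\epsilon})$ and $T_B,I=\tilde O(n)$. Then Hypothesis 1 is false.*

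The birthday protocol attains $S_B\cdot T_A=\tilde O(n)$ for every power of two $S_B$ up to $n$. In particular, under Hypothesis 1 and these bounds on $T_B$ and $I$, its update time cannot be improved by a polynomial factor at sketch size $\tilde O(\sqrt n)$.

**A total Boolean function.** Median is an approximation problem with many correct answers. The stronger hypothesis gives the same tradeoff for a problem with a unique one-bit answer.

**Theorem 1.3.** *Let $1<\kappa\le3$, and let $K$ be $n^\kappa$ rounded up to an even integer. Suppose that for some $\epsilon>0$, Identity has a protocol with*
$$S_B\cdot T_A=\tilde O(n^{1-\epsilon}),\qquad T_B=\tilde O(K/n^{1+\epsilon}),\qquad I=\tilde O(K/n^{\epsilon}).$$
*Then Hypothesis 2 is false.*

**Corollary 1.4.** *Assume Hypothesis 2 and let $0<\epsilon<1$. No protocol for Identity has, for all $n\le K$, sketches of size $\tilde O(K^{1-\epsilon})$, update time $\tilde O(K^{\epsilon/4})$ and interaction time $\tilde O(K^{1-\epsilon})$.*

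### 1.2 Related Work

The lower bound in [18] concerns sketch size and comes from simultaneous communication complexity [3, 20]. That argument does not exclude sublinear sketches and says nothing about time. The row-and-column construction goes back to private-coin protocols for equality [2, 3].

Later work considered computationally bounded adversaries in the simultaneous model [13], adjacency sketches [19], and streaming against adaptive adversaries [6, 16]. Beimel et al. [5] separated oblivious from adaptive adversaries for the running time of dynamic algorithms. In our setting the adversary never sees an answer. We know of no earlier super-poly-logarithmic lower bound on update time in the adversarial sketch model for a problem with an efficient public-coin sketch, conditional or otherwise.

**The hypotheses.** Satisfiability of bounded-width CNF formulas was shown in October 2026 to have subexponential algorithms [12, 21], which refutes ETH and SETH. As noted in [9], those results leave the unbounded-width hypothesis of [14] open. Hypotheses about general formulas, as advocated in [1], are weaker still. A failure of Hypothesis 1 would beat exhaustive search by an exponential factor for all fan-in-two circuits of depth $o(m)$.

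Hypothesis 2 is a version for formulas of the nondeterministic hypotheses of Carmosino et al. [10]. Williams [26] gave a protocol for formulas with running time $2^{m/2}\,\mathrm{poly}(\sigma,m)$ in which *Merlin* speaks first. The standard way of exchanging the two messages squares this time; see [11, 25] on that overhead. We know of no refutation of either hypothesis.

**Borrowed tools.** The encoding of a formula by univariate polynomials follows Williams [26]. Björklund and Kaski [7] used such encodings to tolerate faulty evaluations, and we decode with Sudan's algorithm [22, 23]. The principle that a stable procedure can reuse its sample comes from adaptive data analysis [4, 8, 15] and was applied to sketches by Hassidim et al. [17]. Replacing a randomized message by a sample of messages is due to Babai and Kimmel [3].

### 1.3 Overview of Our Techniques

We reduce $\oplus$SAT to the task of summing many lists, each containing about $K$ polynomials of degree $\Theta(n)$. Evaluating every polynomial everywhere costs about $Kn$ per list. Sketching a list once costs about $KT$, where $T$ is the update time. It therefore suffices to recover the sum from substantially fewer than $n/T$ sketches.

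**One answer is one evaluation.** We encode two lists as inputs to Median so that a correct answer reveals a point and the value there of the sum of both lists. A point that has already been reported can be pushed into the top quartile, which forces the protocol to report a new one. This gives one evaluation per execution. The gain must come from using each sketch many times.

**First obstacle: reuse.** The reported points depend on the coins of the sketch that produced them. Once they are fed back to that sketch, its correctness guarantee no longer applies. We keep a pool of sketches and favor answers that many members of the pool produce. A single member then has little influence on the sequence of answers.

**Second obstacle: there may be no agreement.** Alice's coins alone might determine the reported point, so that different sketches of hers rarely agree. But there are only $n$ correct answers. A counting argument shows that a typical answer is shared by a $1/\sqrt n$ fraction of the sketches of *at least one* party. This is where independence is used.

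**Third obstacle: it may be the wrong party.** We sketch every list in both roles and match it against a random other list, the *hub*, whose sum we compute directly. By symmetry the agreement is on the useful side at least half the time. One hub serves all the lists, so its cost is negligible.

### 1.4 Paper Organization

Section 2 fixes the model and records the upper bounds. Section 3 introduces the summation problem. Section 4 proves Theorem 1.1, and Section 5 proves the remaining results. Section 6 lists open problems.

## 2 The Adversarial Sketch Model

The parties are uniform randomized word-RAM programs that receive $n$, $s$ and $K$. They may also receive a public string, generated in time $\mathrm{poly}(n,s)$. With probability at least $99/100$ over this string, the output must be correct with probability at least $2/3$ for every pair of streams. We fix such a string throughout. Drawing it adds $1/100$ to the error of our algorithms.

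We measure three costs.

1. **Sketch size** is the number of bits that a party carries into the interaction phase, including any coins it remembers.
2. **Update time** $T$ means that initialization and the first $j$ operations take at most $(n+j)T$ steps, for every $j$.
3. **Interaction time** bounds the total number of steps in the interaction phase, and hence also the communication.

Our lower bounds use only streams of at most $K$ insertions.

A *run* is an execution of one party's sketch phase. It is determined by the stream and by a *tape* of coins. The coins of the interaction phase are separate. By recording and undoing writes, we can let two runs interact in time $\tilde O(I)$ and leave both unchanged. Throughout, $n$ is sufficiently large.

**Proposition 2.1.** *Median and Identity have public-coin sketches of size and update time $\tilde O(1)$. For every factorization $n=n_1n_2$, they have adversarial protocols with $S_A,T_A=\tilde O(n_1)$, $S_B,T_B=\tilde O(n_2)$ and $I=\tilde O(1)$.*

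**Proof.** Each party can maintain the sum of its elements at a given point in time $\tilde O(1)$ per operation. With public coins, take a sufficiently large constant number $t$ of independent uniform points. For Median, output the median of the $t$ entries. For Identity, compare the values.

Without public coins, arrange the points in $n_2$ rows of length $n_1$. Alice maintains $t$ random rows and Bob maintains $t$ random columns. The intersections of her $i$-th row with his $i$-th column are independent uniform points. ∎

## 3 Summing Lists of Polynomials

Put $D=n/2^{14}$. An instance of **Summation** consists of $G$ lists. Each contains $K/2$ univariate arithmetic circuits over $\mathbb F$, of size at most $s$ and formal degree at most $D$. The task is to compute the sum $P_g$ of every list $g$. We always have $G\le\mathrm{poly}(n)$ and $n\le K\le n^3$.

### 3.1 From Formulas to Lists

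**Lemma 3.1.** *Suppose that there are constants $\epsilon>0$ and $c$ such that, for every polynomial bound on $G$, Summation has a randomized algorithm with running time $\tilde O(GKn^{1-\epsilon}+n^c)$. Then Hypothesis 1 is false. If it has a two-message Arthur–Merlin protocol with this running time, then Hypothesis 2 is false.*

**Proof.** We may assume $\epsilon\le1$ and $c\ge4$. Given a formula $\phi$, take $L=\lfloor m/(2c)\rfloor$. If $\sigma>\sqrt n$, exhaustive search already takes time $2^mn^{-1/2}\,\mathrm{poly}(\sigma,m)$. Otherwise let $\ell=L-14-\lceil\log\sigma\rceil$, so that $\sigma2^\ell\le D$.

Choose $b_1,\dots,b_\ell\in\mathbb F$ that are linearly independent over $\mathrm{GF}(2)$, and let $U$ be their span. The Moore matrix $(b_i^{2^j})$, with $1\le i\le\ell$ and $0\le j<\ell$, is invertible. We can therefore compute polynomials
$$\lambda_i(z)=\sum_{j<\ell}\gamma_{ij}z^{2^j}$$
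such that $\lambda_i(b_{i'})$ is $1$ if $i=i'$ and $0$ otherwise. These polynomials are additive, so $(\lambda_1,\dots,\lambda_\ell)$ maps $U$ bijectively onto $\{0,1\}^\ell$.

Replace the gates $\wedge,\vee,\oplus,\neg$ by $xy$, $x+y+xy$, $x+y$ and $1+x$. This gives a polynomial $\hat\phi$ of formal degree at most $\sigma$. For each $y\in\{0,1\}^{m-\ell}$, the polynomial
$$Q_y(z)=\hat\phi(\lambda_1(z),\dots,\lambda_\ell(z),y)$$
has a circuit of size $\mathrm{poly}(\sigma,m)$ and formal degree at most $D$.

Divide the $Q_y$ into lists, padding the last with zeros. The required parity is $\sum_g\sum_{z\in U}P_g(z)$, which fast multipoint evaluation computes from the sums in time $\tilde O(Gn)$. The total time is
$$\tilde O\big(2^{m-\ell}n^{1-\epsilon}+n^c\big)\le\big(2^mn^{-\epsilon}+2^{m/2}\big)\,\mathrm{poly}(\sigma,m).$$
Since $n=2^{\Omega(m)}$, the lemma follows. ∎

### 3.2 Decoding from a Table

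Put $R=n/16$. A *table* for list $g$ consists of at most $R$ pairs $(r,y)\in\mathbb F^2$ with distinct points $r$. A pair is *correct* if $y=P_g(r)$.

**Lemma 3.2.** *There is an algorithm that takes a list $g$ and a table, runs in time $\tilde O(n^3)$, and outputs a polynomial or fails. Except with probability $O(2^{-L^2})$, it outputs no polynomial other than $P_g$, and it outputs $P_g$ whenever the table has at least $R/16$ correct pairs.*

**Proof.** We use Sudan's algorithm [23]. By Gaussian elimination, find a nonzero polynomial $H(x,y)$ that vanishes on the table, with $\deg_xH<n/512$ and $\deg_yH\le32$. It exists because $33n/512>R$.

The polynomial $H(x,P_g(x))$ has degree less than $n/512+32D=R/16$. If there are $R/16$ correct pairs, it is therefore zero. There are at most 32 polynomials $Q$ of degree at most $D$ with $H(x,Q(x))=0$, and they can be found within the time bound [22]. Test each against the list at $L^2$ random points, at cost $\tilde O(K)$. ∎

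### 3.3 Lists as Inputs to Median

Let $K=n^3$ and $M=2K$. For $y\in\mathbb F$ with bits $y_0,\dots,y_{L-1}$, put $\langle y\rangle=\sum_iy_iM^i$.

The set $X_g$ contains the vector $r\mapsto r$ and, for every circuit $Q$ in list $g$, the vector $r\mapsto2n\langle Q(r)\rangle$. Dummy gates make these elements distinct. We also use *weight elements* $W_{e,w}$, for $e\in\mathbb F$ and $0\le w\le1000$. The vector $W_{e,w}$ equals $2nM^Lw$ at $e$ and zero elsewhere. All these vectors have Boolean circuits of size $\mathrm{poly}(s)$, and we invoke the protocol with that size bound.

Suppose that the parties hold $X_g$ and $X_h$, together with weight elements of total weight $w_r$ at each point $r$. Then
$$v_r=2r+2n\,d_r+2nM^Lw_r,\qquad 0\le d_r<M^L.\tag{3.1}$$
There are no carries in $d_r$, so its base-$M$ digits, reduced modulo 2, are the bits of $P_g(r)+P_h(r)$. Two facts follow.

- The entry $v_r$ determines the triple $(r,\,P_g(r)+P_h(r),\,w_r)$.
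- An entry of larger weight is larger.

We read every output of the protocol as a triple by this rule, using a default triple if the output is malformed.

## 4 Sketches of Arbitrary Size

Theorem 1.1 follows from Lemma 3.1 and the next statement.

**Theorem 4.1.** *A protocol for Median with $K=n^3$, update time $T$ and interaction time $I$ yields a randomized algorithm for Summation with running time*
$$\tilde O\big(G\,(n^{3/4}KT+n^{5/2}I)+n^2KT\big),$$
*apart from the time to generate the public string.*

We use the parameters
$$a=\lceil n^{3/4}L\rceil,\qquad k=\Big\lfloor\frac{a}{10\sqrt n}\Big\rfloor,\qquad \mu=\Big\lfloor\frac{k}{10^4}\Big\rfloor.$$
Note that $1\le\mu\le a$ and $a\mu=\Theta(nL^2)$. In this section an *answer* is the pair formed by the first two components of the output triple.

### 4.1 Tokens and a Stable Sampler

A sequence of $a$ answers defines a set of exactly $a$ *tokens*. It contains the token $(o,j)$ if the answer $o$ occurs at least $j$ times, where $j\ge1$.

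Consider an $a\times a$ array of answers. Each row and each column has a token set. Call a token of a row *common* if it belongs to more than $k$ rows. Define common tokens of columns in the same way.

**Lemma 4.2.** *Suppose that at most $n$ answers are designated valid, and call a token valid if its answer is. Count the valid common tokens of every row and of every column, and add these $2a$ counts. The total is at least the number of valid entries of the array minus $a^2/100$.*

**Proof.** Fix a valid answer $o$ with $f$ occurrences. It contributes $f$ tokens to the rows and $f$ to the columns.

Let $J$ be the $k$ rows in which $o$ occurs most often. A token $(o,j)$ that belongs to at most $k$ rows belongs only to rows in $J$. So the row tokens of $o$ that are not common number at most the occurrences of $o$ in $J$. Define $J'$ in the same way for columns.

Only the $k^2$ cells of $J\times J'$ are counted for both, so at most $f+k^2$ of the $2f$ tokens are not common. Hence at least $f-k^2$ are common. Sum over $o$ and use $nk^2\le a^2/100$. ∎

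**The sampler.** Given sets $\Lambda_1,\dots,\Lambda_a$ of $a$ tokens each, let $c(t)$ be the number of sets that contain $t$. Put $\psi(c)=\min\{c,\,c^2/\mu\}$. The sampler outputs $t$ with probability $\psi(c(t))/(2a^2)$, and otherwise outputs $\bot$. Since $\sum_tc(t)=a^2$, the probability of $\bot$ is at least $1/2$.

**Lemma 4.3.** *The sampler has the following properties.*

1. *For every set $V$ of tokens, the output lies in $V$ with probability at least $\big(\sum_i|\Lambda_i\cap V|-\mu|V|\big)/(2a^2)$.*
2. *If one set $\Lambda_i$ is replaced, the output distributions $p,p'$ satisfy $\sum_x\sqrt{p(x)p'(x)}\ge1-1/(a\mu)$.*

**Proof.** The first property follows from $\psi(c)\ge c-\mu$.

For the second, at most $a$ counts increase by one and at most $a$ decrease by one. The function $\sqrt{\psi(c)}=\min\{\sqrt c,\,c/\sqrt\mu\}$ is $(1/\sqrt\mu)$-Lipschitz. So the tokens contribute at most
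$$2a\cdot\frac1{2a^2}\cdot\frac1\mu=\frac1{a\mu}$$
to $\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2$.

The function $\psi$ is increasing and 2-Lipschitz, so $|p(\bot)-p'(\bot)|\le1/a$. Both probabilities are at least $1/2$, so $\bot$ contributes at most $1/(2a^2)\le1/(a\mu)$. The claim follows from $\sum\sqrt{pp'}=1-\frac12\sum(\sqrt p-\sqrt{p'})^2$. ∎

### 4.2 The Algorithm

The algorithm works in phases. Let $\Gamma$ be the set of lists whose sums have not yet been found. One phase proceeds as follows.

1. Give each $g\in\Gamma$ an empty table and a stream that inserts $X_g$. Create two *pools* for $g$: $a$ runs of Alice and $a$ runs of Bob on this stream. All tapes are independent.
2. Perform $R$ rounds of the following steps.
   - **(a)** Choose a uniform *hub* $h\in\Gamma$ and a uniform *role*, Alice or Bob. Evaluate $P_h$ at every point directly. Create $a$ fresh runs of the opposite role on the current stream of $h$.
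   - **(b)** For each $g\in\Gamma$, let every run in its pool for the chosen role interact with every hub run, using fresh coins. Let $\Lambda_i$ be the token set of the $a$ answers obtained by the $i$-th pool run. Apply the sampler to $\Lambda_1,\dots,\Lambda_a$.
   - **(c)** For each $g$ whose sampler returned a token with answer $(r,y)$, where $r$ is not yet in its table, add $(r,\,y+P_h(r))$ to the table. Append the insertion of $W_{r,1}$ to the stream of $g$, and feed it to both its pools.
3. Apply Lemma 3.2 to every table, and remove from $\Gamma$ the lists that are decoded.

Every stream has at most $K/2+1+R\le K$ insertions.

### 4.3 The Analysis

Fix a phase and its set $\Gamma$. We first examine fresh runs, and then show that a pool run behaves almost like a fresh one.

Consider the current streams of two lists, with $g$ given to Alice and $h$ to Bob. Call an answer *valid* if it equals $(r,P_g(r)+P_h(r))$ for a point $r$ in neither table. At most $2R<n/4$ points have positive weight, and by (3.1) their entries lie in the top quartile. So two fresh runs give a valid answer with probability at least $2/3$.

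Fix $a$ runs of Bob. A fresh run of Alice, interacting with each of them, yields a random token set $\Lambda$. Call a token *popular* if it lies in $\Lambda$ with probability at least $k/(100a)$. Let $V$ be the set of valid popular tokens. Since $|\Lambda|=a$,
$$|V|\le100a^2/k,\qquad\text{and hence}\qquad\mu|V|\le a^2/100.\tag{4.1}$$

Let $A(g,h)$ be the expectation of $|\Lambda\cap V|/a$, taken also over fresh choices of Bob's $a$ runs. Define $B(g,h)$ for the same assignment of streams, but with $a$ runs of Alice fixed and a fresh run of Bob. Both quantities depend on the current streams.

**Lemma 4.4.** *For all $g,h$ and all possible current streams, $A(g,h)+B(g,h)\ge0.63$.*

**Proof.** Form an array with $a$ fresh runs of Alice as rows and $a$ fresh runs of Bob as columns. Its expected number of valid entries is at least $2a^2/3$.

Given Bob's runs, the rows are independent and identically distributed. Suppose that a row contains a token that is not popular. The expected number of other rows containing it is at most $k/100$, so by Markov's inequality it is common with probability at most $1/100$. The expected number of valid common row tokens is therefore at most $a^2(A(g,h)+1/100)$.

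The same bound holds for columns, with $B(g,h)$. Lemma 4.2 now gives $A(g,h)+B(g,h)\ge2/3-3/100$. ∎

The *history* of a phase consists of the hubs, the roles, the tapes of the hub runs, and the outputs of the samplers. It determines all tables and streams.

**Lemma 4.5.** *Let $\rho$ be the tape of any one pool run, and let $\rho'$ be an independent tape. The pairs (history, $\rho$) and (history, $\rho'$) have statistical distance at most $\eta=\sqrt{2R/(a\mu)}=O(1/L)$.*

**Proof.** Say that the run belongs to list $g$. Compare two executions, in which this run uses $\rho$ and $\rho'$ respectively. Fix both tapes and all other randomness except the coins of the samplers.

Given equal sampler outputs so far, the streams in the two executions are equal. The next sampler then has the same input in both, unless it belongs to $g$, in which case at most one token set differs. List $g$ calls the sampler $R$ times.

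Apply Lemma 4.3(2) conditionally at each call. The distributions $p,p'$ of the entire output sequence then satisfy
$$\sum\sqrt{pp'}\ge\Big(1-\frac1{a\mu}\Big)^R\ge1-\frac R{a\mu}.$$
Their statistical distance is at most $\sqrt{1-(\sum\sqrt{pp'})^2}\le\eta$.

This holds for every fixing, so it holds jointly with $\rho$. In the second execution the history has the usual distribution and is independent of $\rho$. The lemma follows. ∎

**Lemma 4.6.** *In each round, the table of a uniformly chosen $g\in\Gamma$ gains a correct pair with probability at least $1/8$.*

**Proof.** Fix $g$, and condition on the hub being $h$ and the role being Alice. These choices are independent of the earlier rounds. Let $V$ be the set of valid popular tokens defined by the current streams and the hub runs.

Average $|\Lambda_i\cap V|/a$ over the interaction coins of this round. The result is a $[0,1]$-valued function of the tape of pool run $i$, the earlier history and the hub runs. If that tape were replaced by an independent one, the expectation of this function would be $\mathbb E[A(g,h)]$. By Lemma 4.5, its actual expectation is at least $\mathbb E[A(g,h)]-\eta$.

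By Lemma 4.3(1) and (4.1), the sampler returns a valid token with probability at least
$$\tfrac12\big(\mathbb E[A(g,h)]-\eta-0.01\big).$$
A valid token adds a correct pair to the table, since $\mathbb F$ has characteristic two. When the role is Bob, the same argument gives this bound with $B(h,g)$ in place of $A(g,h)$.

Now average over the role and over independent uniform $g,h\in\Gamma$. The streams at the start of the round do not depend on these choices, so the average of $B(h,g)$ equals that of $B(g,h)$. By Lemma 4.4, the probability in question is at least
$$\tfrac14(0.63-2\eta-0.02)\ge\tfrac18.\qquad∎$$

**Proof of Theorem 4.1.** At the end of a phase, a uniform $g\in\Gamma$ has at most $R$ correct pairs, and at least $R/8$ in expectation. It therefore has at least $R/16$ with probability at least $1/16$.

Apart from the negligible error of Lemma 3.2, each phase thus multiplies the expected size of $\Gamma$ by at most $15/16$. After $\lceil16\ln(100G)\rceil=O(L)$ phases, all the sums have been found with probability at least $0.98$.

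In one phase, each list costs $\tilde O(aKT)$ for its pools, $\tilde O(Ra^2I)$ for its interactions, and $\tilde O(n^3)$ for decoding. The hubs cost $\tilde O(R(nK+aKT))$ in total. Adding these gives the stated bound. ∎

**Proof of Theorem 1.1.** We may assume $\epsilon\le1/4$. Then $n^{3/4}KT$ and $n^{5/2}I$ are both $\tilde O(Kn^{1-\epsilon})$. The remaining costs are $\tilde O(n^c)$ for a constant $c$ independent of $G$. Lemma 3.1 applies. ∎

### 4.4 Two Extensions

**Bounded adversaries.** Suppose that correctness is required only in the following sense. Every non-uniform $\mathrm{poly}(n,s)$-time adversary, given the public string, has negligible probability (in $n$) of finding two streams on which the error exceeds $1/3$. Theorem 1.1 still holds.

Indeed, correctness was used only in Lemma 4.4, for the current streams of two lists. The algorithm itself generates these streams in polynomial time. An adversary can run it, with the formula as advice, and output the streams of a random pair of lists at a random round. So the probability that any such pair is bad is negligible, and this changes the expected final size of $\Gamma$ by a negligible amount.

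**Black-box protocols.** Suppose that elements are opaque names, and that a protocol can learn about a vector only by querying its entries. For such protocols the bounds in Theorem 1.1 are impossible unconditionally.

To see this, fill the lists with independent uniform polynomials of degree at most $D$, given by evaluation oracles. A polynomial that has been queried at no more than $D$ points leaves the sum of its list uniform over at least $n$ possibilities. So Summation needs $\Omega(GKn)$ queries. Theorem 4.1 would solve it with $\tilde O(GKn^{1-\epsilon}+n^c)$ queries, a contradiction for $G=n^c$ and $s=\mathrm{polylog}(n)$.

## 5 The Tradeoff between Time and Size

When Bob's sketch is short, a small sample of Alice's runs represents her against all his states at once. In this section $S=S_B$, and a *state* is an $S$-bit string. An interaction that exceeds its time bound is given a default output.

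### 5.1 Median

For Median, the set of correct outputs depends on Bob's input as well as on his state, so a union bound over states is not enough. We give Bob random weights. A short state can then produce only a few correct outputs with substantial probability.

**Proof of Theorem 1.2.** We may assume $\epsilon\le1$. We treat each list $g$ separately. Alice receives $X_g$. Bob receives the vector $r\mapsto r$ and some weight elements, so (3.1) holds with $P_h=0$.

*Sampling Alice.* Put $q=S+10$ and create $a'=O(qL+L^2)$ independent runs of Alice. For a state $\beta$, let $\nu_\beta$ be the distribution of the output triple when $\beta$ interacts with a fresh run. Let $\hat\nu_\beta$ be its distribution when $\beta$ interacts with a uniformly chosen sampled run.

There are $2^{O(qL)}$ pairs consisting of a state $\beta$ and a set $Z$ of at most $q$ triples. By Hoeffding's inequality, except with probability $2^{-L^2}$, all of them satisfy
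$$|\hat\nu_\beta(Z)-\nu_\beta(Z)|\le1/50.\tag{5.1}$$
Fix runs with this property.

*The rounds.* Start with an empty table and perform $R$ rounds. In each round, set $w_r=1000$ for the points in the table. Choose the other weights independently and uniformly from $\{0,\dots,999\}$. Run Bob afresh with the elements $W_{r,w_r}$, and let him interact with a random sampled run of Alice. If the output is $(r,y,\cdot)$ and $r$ is new, add $(r,y)$ to the table.

The points in the table occupy the top quartile, so every correct output belongs to
$$V_w=\{(r,P_g(r),w_r):\ r\text{ is not in the table}\}.$$

*Few correct outputs per state.* Say that $w$ is *bad* for $\beta$ if $\nu_\beta(V_w\setminus Z)>1/50$ for every $Z\subseteq V_w$ of size at most $q$. Fix $\beta$ and draw $q$ independent samples from $\nu_\beta$. Consider the event that they are distinct members of $V_w$.

If $w$ is bad for $\beta$, this event has probability at least $50^{-q}$ over the samples. For any fixed samples, it has probability at most $1000^{-q}$ over $w$, because it prescribes the weights of $q$ distinct new points. Thus $w$ is bad for $\beta$ with probability at most $20^{-q}$. It is bad for some state with probability at most $2^S20^{-q}<0.001$.

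*Conclusion.* If $w$ is bad for no state, then (5.1) gives $\hat\nu_\beta(V_w)\ge\nu_\beta(V_w)-2/50$ for every $\beta$. Average over Bob's run. Whatever happened in earlier rounds, this round adds a correct pair with probability at least $2/3-0.04-0.001>0.6$.

Except with probability $e^{-\Omega(n)}$, the final table therefore has at least $R/16$ correct pairs, and Lemma 3.2 recovers $P_g$. A union bound covers all the lists. The time per list is
$$\tilde O\big(SKT_A+n(nT_B+I)+n^3\big)=\tilde O(Kn^{1-\epsilon}),$$
and Lemma 3.1 applies. ∎

### 5.2 Identity

A one-bit answer can be used to check a proposed sum. We show that a fast protocol allows all the coins for this check to be published before the sum is proposed.

**Proof of Theorem 1.3.** We give an Arthur–Merlin protocol for Summation. For list $g$, Alice receives its circuits, made distinct by dummy gates. For a polynomial $Q$ of degree at most $D$, let $Y(Q)$ be the set of its nonzero terms. This is a legal input for Bob with at most $n$ elements.

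1. Arthur publishes the coins for the public string and $a'=O(S+L^2)$ tapes for Alice. He also publishes $b=O(nL)$ independent *trials*. Each trial consists of a uniform index in $\{1,\dots,a'\}$, a tape for Bob, and coins for the interaction.
2. Merlin sends a polynomial $Q_g$ of degree at most $D$ for every list $g$.
3. For each $g$, Arthur computes the $a'$ runs of Alice and executes the $b$ trials with Bob's input $Y(Q_g)$. He accepts if, for every $g$, most trials declare the sums equal.

Fix $g$. By Hoeffding's inequality and a union bound over the $2^S$ states, the following holds except with probability $2^{-L^2}$. For every state of Bob, the acceptance probabilities against a fresh run of Alice and against a random sampled run differ by at most $1/20$. Averaging over Bob's tape, a single trial is then correct with probability at least $2/3-1/20>0.6$, for every $Q$.

Given Alice's tapes, the trials are independent, and there are at most $2^{nL}$ polynomials $Q$. So, except with probability $2^{-L^2}$, the majority is correct for all $Q$ simultaneously.

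By a union bound over the lists, with high probability Arthur accepts the reply $(P_1,\dots,P_G)$ and no other. His time per list is
$$\tilde O\big(SKT_A+n^2T_B+nI\big)=\tilde O(Kn^{1-\epsilon}),$$
and Lemma 3.1 applies. ∎

**Proof of Corollary 1.4.** Take $\kappa=1/(1-\epsilon/2)$, so that $n=\Theta(K^{1-\epsilon/2})$. Such a protocol would satisfy
$$S_BT_A=\tilde O(nK^{-\epsilon/4}),\qquad T_B=\tilde O\big((K/n)K^{-\epsilon/4}\big),\qquad I=\tilde O(K^{1-\epsilon}).$$
Since $K\ge n$, Theorem 1.3 applies with $\epsilon/4$ in place of $\epsilon$. ∎

## 6 Concluding Remarks and Open Problems

**The need for an assumption.** Suppose that any $b$ circuits could be evaluated and summed at each of $b$ given points in total time $\tilde O(b)$. Buffering $\sqrt n$ operations would then give the birthday protocol poly-logarithmic amortized update time and interaction time $\tilde O(\sqrt n)$. Ruling out the protocols of Theorem 1.1 unconditionally would therefore prove a superlinear time lower bound for this evaluation problem.

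**The exponent for large sketches.** Under Hypothesis 1 and with near-linear interaction time, the best update time for Median with unrestricted storage lies between $n^{1/4-o(1)}$ and $\tilde O(n^{1/2})$. We expect the upper bound to be correct. For Identity, we do not know how to remove the restriction on sketch size or how to use Hypothesis 1 alone.

**Classical distance measures.** Our problems use elements that describe long vectors succinctly. The reductions say nothing about measures such as Euclidean distance, for which a protocol is free to choose convenient measurements. It remains to determine which of those measures admit sublinear adversarial sketches with poly-logarithmic update and interaction time.
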